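\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\RECE}{\textup{R-ECE}}
\newcommand{\SECE}{\textup{S-ECE}}
\newcommand{\SRECE}{\textup{SR-ECE}}
\newcommand{\ECERS}{\textup{ECE}^{R\to S}}
\newcommand{\ECESR}{\textup{ECE}^{S\to R}}

\title{A Short Proof of the Selective Recalibration Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A miscalibrated classifier can be improved by rescaling its confidence or by rejecting some of its inputs. The main theorem of Zollo et al.\ (2024) states that, on a truncated Gaussian mixture with outliers, each remedy alone leaves a positive calibration error, while the two together leave none. We give a short proof. Both lower bounds are special cases of one inequality, which uses only Bayes' rule and the monotonicity of the logistic function. The proof yields the whole theorem for the score distribution used in the original analysis. In more than one dimension, that distribution differs from the one induced by the printed definition of the mixture. Under the printed definition we prove the same lower bounds, show that the claim of exactly zero error can fail, and replace it by an explicit upper bound. We also prove the companion theorem on sequential training under an added small-signal hypothesis, without which it is false.
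\end{abstract}

\section{Introduction}

A confidence score is useful when it matches the frequency with which the prediction is correct. If a trained model lacks this property, one may fit a recalibrator, such as a single temperature, or a selector that rejects part of the data. \citet{zollo} proposed fitting the two together, and called this \emph{selective recalibration}. Their Theorem~1 says that on a mixture with outliers the combination is perfectly calibrated, although neither ingredient can be on its own.

Their proof first confines three statistics of the classifier to intervals. It then splits the temperatures into three cases, according to their distance from the value that suits the inliers, and estimates differences of logistic functions in each case. Selection needs two further estimates.

We observe that there is no need to compare a temperature with the ideal one. The classifier is underconfident on the inliers and worse than chance on the outliers. Fitting the inliers therefore requires $1/T>1$, and fitting the outliers requires $1/T<0$. No temperature does both, and selection alone, which keeps $T=1$, does neither. Our contributions are as follows.
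\begin{itemize}
\item We prove Theorem~1 of \citet{zollo} from this observation (Appendices~\ref{app:lemma} and~\ref{app:main}). The lower bound is explicit and does not deteriorate as the variance and the truncation radii shrink.
\item We use the same inequality to prove their Theorem~2, on sequential training, when the signal is small.
\item We show that the printed statements need two qualifications. Exact zero error holds for the score distribution used in their proof, but can fail for Gaussians truncated to balls in dimension at least two. Their Theorem~2 fails for a large signal.
\end{itemize}

\section{Related Work}

Temperature scaling was popularized by \citet{guo}, who noted that it does not change the predicted label. \citet{mattei} show that this property characterizes it among linear recalibrators. \citet{chidambaram} prove lower bounds for temperature scaling, in Kullback--Leibler divergence, for interpolating models on overlapping classes. They use the fact that a temperature can at best flatten a wrong prediction to a uniform one. Our treatment of the outliers is an instance of that idea.

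Rejection as a means of improving calibration is due to \citet{fisch}. The Gaussian model with a linear classifier, and the calculation of its calibration error by Bayes' rule, appear in \citet{zhang}.

The closest work is \citet{zollo}, which contains the only earlier proof known to us. The outlier model, the two theorems and the pair $(g_0,T_0)$ below are theirs. So are the ideas of bounding the selection error pointwise and, for sequential training, of exchanging accepted points and differentiating in $1/T$. What is new is the single inequality that replaces their case analysis, together with the corrections. We use none of their results in our proofs.

\section{Background}

Let $(x,y)\in\bR^p\times\{-1,1\}$ be random, and put $s(t)=1/(1+e^{-2t})$. The function $s$ is increasing and $s(-t)=1-s(t)$. A linear classifier $\hat\theta$ has \emph{score} $v=\hat\theta^\top x$. At temperature $T$ it assigns probability $s(v/T)$ to the label $y=1$.

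A \emph{selector} is a measurable function $g(x)\in\{0,1\}$ with $\E g>0$. It is \emph{admissible} if $\E g\ge\beta$, where $\beta\in(0,1)$ is the required coverage. Write
\[
\eta=\bP(y=1\mid x),\qquad \eta_g=\bP(y=1\mid v,\,g=1)=\E[\eta\mid v,\,g=1].
\]
The expected calibration errors under selective recalibration, selection alone and recalibration alone are
\begin{gather*}
\SRECE(g,T)=\E\big[\,|\eta_g-s(v/T)|\;\big|\;g=1\big],\\
\SECE(g)=\SRECE(g,1),\qquad \RECE(T)=\SRECE(1,T).
\end{gather*}
Negative temperatures are allowed, and we extend these formulas by continuity to all $1/T\in[-\infty,\infty]$. Infima over $g$ are always over admissible selectors.

\section{Theoretical Analysis}

\subsection{Setup}

\subsubsection{Data Generation Model}

Fix $\theta^*\in\bR^p$, $\alpha\in(0,1/2)$ and $\sigma,r_1,r_2>0$. Consider the closed balls $A_\pm=\bB(\pm\theta^*,r_1)$ and $B_\pm=\bB(\pm\alpha\theta^*,r_2)$. The inliers lie in $A=A_+\cup A_-$ and the outliers in $B=B_+\cup B_-$.

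\begin{definition}[Ball model]
The label $y$ is uniform on $\{-1,1\}$. Given $y$, with probability $\beta$ the input $x$ is drawn from $\cN(y\theta^*,\sigma^2I)$ conditioned on $A$. Otherwise it is drawn from $\cN(-y\alpha\theta^*,\sigma^2I)$ conditioned on $B$.
\end{definition}

This is Definition~2 of \citet{zollo}, except that we do not require the two truncated Gaussians to have equal normalizing constants. For $\hat\theta\neq0$, put
\[
b=\|\hat\theta\|,\qquad a=\hat\theta^\top\theta^*/b,\qquad w=\theta^*-a\hat\theta/b.
\]
Thus $a\le\|\theta^*\|$ is the coordinate of $\theta^*$ along $\hat\theta$, and $w$ is the orthogonal remainder.

\begin{definition}[Score model]
The score model is the one-dimensional ball model with $\theta^*$ replaced by $a$ and $\hat\theta$ replaced by $b$.
\end{definition}

The law of $(v,y)$ in the score model is exactly the one displayed in Appendix~C.3 of \citet{zollo} and used in all their calculations. There, as in this model, selectors are treated as functions of the score. The two models agree when $p=1$. They differ when $p\ge2$, because truncation to a ball does not commute with projection. We treat both at once. In the ball model, selectors may depend on all of $x$.

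\subsubsection{Classifier Algorithm}

The vector $\hat\theta$ is computed from $m$ training examples. We need only the following part of Assumption~3 of \citet{zollo}.

\begin{assumption}\label{as}
For each $\delta\in(0,1)$ there is a vector $\theta_0$ with $\theta_0^\top\theta^*>0$ such that $\|\hat\theta-\theta_0\|<\phi(\delta,m)$ with probability at least $1-\delta$, where $\phi(\delta,m)\to0$ as $m\to\infty$.
\end{assumption}

Their example is the sample mean of $yx$ under an untruncated Gaussian mixture. It has law $\cN(\theta^*,\sigma^2I/m)$, so $\theta_0=\theta^*$.

The parameter range we work in is
\begin{equation}\label{H}
r_2<\alpha a,\qquad r_1+r_2<(1-\alpha)a,\qquad 2b\sigma^2<\alpha a. \tag{H}
\end{equation}
The first two conditions say that the four balls give disjoint intervals of scores, which is a standing requirement in Appendix~C.3 of \citet{zollo}. The third says that $\sigma$ is small. We say that \eqref{H} holds \emph{at $\theta_0$} if it holds with $\theta_0$ in place of $\hat\theta$.

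\subsection{Main Theoretical Results}

\subsubsection{Selective Recalibration versus Recalibration or Selection}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, for each $\delta\in(0,1)$ there are $M\in\mathbb N$ and $\tau,L>0$ with the following property. If $\max\{r_1,r_2,\sigma\}<\tau$ and $m>M$, then with probability at least $1-\delta$ over the training set:
\begin{enumerate}
\item[(i)] In both models,
\[
\min\Big\{\inf_g\SECE(g),\ \inf_T\RECE(T)\Big\}>L.
\]
\item[(ii)] The selector $g_0=\ind_A$ is admissible, and with $T_0=\sigma^2b/a$ the score model has
\[
\SRECE(g_0,T_0)=0.
\]
In the ball model the same equality holds if $w=0$, and in general
\begin{equation}\label{eq:upper}
\SRECE(g_0,T_0)\le 4\|w\|\|\theta^*\|\,\sigma^{-2}e^{-2\alpha a^2/\sigma^2}.
\end{equation}
\end{enumerate}
The conclusions also hold for any $r_1,r_2,\sigma$ satisfying \eqref{H} at $\theta_0$, with $M$ and $L$ depending on them.
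\end{theorem}

\paragraph{Intuition and interpretation.}
By symmetry we may look at positive scores. There, for some margin $\gamma>0$,
\begin{equation}\label{eq:signs}
\eta\ge s(v)+\gamma\quad\text{on }A_+,\qquad\qquad \eta\le\tfrac12-\gamma\quad\text{on }B_+.
\end{equation}
Every accepted inlier thus costs at least $\gamma$ unless $1/T>1$, and every accepted outlier costs at least $\gamma$ unless $1/T<0$. This gives (i). Once the outliers are rejected, only one logistic slope remains to be fitted, which gives (ii).

The bound \eqref{eq:upper} tends to zero with $m$ when $\theta_0$ is parallel to $\theta^*$. For any $\theta_0$ it is exponentially small in $1/\sigma^2$, while $L$ stays fixed. So the advantage of the joint method persists in the ball model.

The original statement also assumes $\|\theta^*\|<\tau$, which we do not need. As in the original proof, $\tau$ depends on $\theta_0$ and $\theta^*$. Some dependence is unavoidable, since $\hat\theta=\theta^*/\sigma^2$ is already calibrated on $A$. When $\theta_0=\theta^*$, however, the last sentence of the theorem asks only for disjoint balls and $\sigma<\sqrt{\alpha/2}$, however small or large $\|\theta^*\|$ is.

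\subsubsection{Joint Learning versus Sequential Learning}

Let $\tilde g$ be any admissible minimizer of $\SECE$, and let $\tilde T$ be any minimizer of $\RECE$. The errors of the two sequential procedures are
\[
\ECESR=\inf_T\SRECE(\tilde g,T),\qquad \ECERS=\inf_g\SRECE(g,\tilde T).
\]

\begin{theorem}\label{thm:seq}
Let Assumption~\ref{as} hold, let $\beta>1/2$, and fix $\delta\in(0,1)$. Suppose that $\theta_0^\top\theta^*<\mu_0$, where $\mu_0>0$ is a constant depending only on $\alpha$, $\beta$ and the angle between $\theta_0$ and $\theta^*$. Then there are $M\in\mathbb N$, $\tau_2>\tau_1>0$ and $L>0$ with the following property. If $\max\{r_1,r_2,\sigma\}<\tau_2$, $\sigma>\tau_1$ and $m>M$, then with probability at least $1-\delta$, in both models,
\[
\min\{\ECESR,\ECERS\}>L,
\]
and conclusion (ii) of Theorem~\ref{thm:main} holds.
\end{theorem}

\paragraph{Intuition and interpretation.}
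With a small signal, all unscaled probabilities are near $1/2$. The inliers are then the worst calibrated points, so a selector fitted first keeps every outlier. A temperature fitted first leaves the inliers underconfident, because beyond some point sharpening costs more on the outliers than it gains on the inliers. The original statement assumes $\beta>2/3$ and has no bound on $\theta_0^\top\theta^*$.

\subsubsection{Necessity of the Qualifications}

\begin{proposition}\label{prop}
\leavevmode
\begin{enumerate}
\item[(a)] In the ball model, suppose that \eqref{H} holds, $\beta>1/2$ and $w\ne0$. Then $\SRECE(g,T)>0$ for every admissible $g$ and every $T$.
\item[(b)] Let $p=1$, $\hat\theta=\theta_0=1$, $\theta^*=4$, $\alpha=1/4$ and $\beta>1/2$. Then $\min\{\ECESR,\ECERS\}=0$ for every $\sigma>0$ and all $r_1,r_2\le1/10$.
\end{enumerate}
\end{proposition}

\paragraph{Intuition and interpretation.}
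In (a), the slices of a ball vary in width, which adds a nonlinear term to the log-odds. The sample mean has $w\ne0$ almost surely when $p\ge2$, so the printed claim of zero error is false for it in the ball model. Part (b) shows that the small-signal hypothesis cannot be dropped. Requiring equal normalizing constants removes neither obstruction. Each truncation mass increases continuously from zero with its radius, so arbitrarily small radii meet that requirement.

\section{Conclusion}

Selection and recalibration fail separately for the same reason: the inliers need $1/T>1$ and the outliers need $1/T<0$. Together with Bayes' rule, this proves the main theorem of \citet{zollo} for the score distribution they analyze. For Gaussians truncated to balls the lower bounds are unchanged, and the joint error is controlled by the misalignment of the classifier.

\appendix
\section{Theory: Additional Details and Proofs}

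The score model is itself a ball model, with the same $a$ and $b$ and with $w=0$. Each argument for the ball model therefore covers both.

\subsection{The Basic Inequality}\label{app:lemma}

\begin{lemma}\label{lem}
Suppose that \eqref{H} holds, and put
\[
\gamma=\min\Big\{s\big(\alpha a^2/\sigma^2\big)-s(2ab),\ \ s\big(\alpha a(\alpha a-r_2)/\sigma^2\big)-\tfrac12\Big\}>0.
\]
Then \eqref{eq:signs} holds, and for every selector $g$ and temperature $T$,
\begin{equation}\label{eq:key}
\SRECE(g,T)\ge\gamma\Big(\ind\{1/T\le1\}\,\bP(A\mid g=1)+\ind\{1/T\ge0\}\,\bP(B\mid g=1)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The value $v/b$ lies within $r_1$ of $\pm a$ on $A_\pm$, and within $r_2$ of $\pm\alpha a$ on $B_\pm$. By \eqref{H} these four intervals are disjoint, so the score determines the ball. Since $A=-A$ and $B=-B$, the normalizing constants do not depend on $y$, and Bayes' rule gives
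\begin{equation}\label{eq:bayes}
\eta=s(x^\top\theta^*/\sigma^2)\quad\text{on }A,\qquad\qquad
\eta=s(-\alpha x^\top\theta^*/\sigma^2)\quad\text{on }B.
\end{equation}
By Cauchy--Schwarz, $\|\theta^*\|\ge a$ and \eqref{H},
\begin{align*}
&\text{on }A_+: && 0<v<2ab, && x^\top\theta^*\ge a(a-r_1)\ge\alpha a^2;\\
&\text{on }B_+: && 0<v, && x^\top\theta^*\ge a(\alpha a-r_2).
\end{align*}
Substituting in \eqref{eq:bayes} gives \eqref{eq:signs}.

Now $\eta_g$ is an average of $\eta$ over points with the same score, hence in the same ball, so it also satisfies \eqref{eq:signs}. For $v>0$ we have $s(v/T)\le s(v)$ if $1/T\le1$, and $s(v/T)\ge\frac12$ if $1/T\ge0$. Therefore $|\eta_g-s(v/T)|\ge\gamma$ on $A_+$ in the first case and on $B_+$ in the second. The same holds on $A_-$ and $B_-$, because $x\mapsto-x$ replaces each of $\eta$, $s(v)$ and $s(v/T)$ by one minus itself. Averaging over the accepted points gives \eqref{eq:key}.
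\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Choose $\tau$ so that \eqref{H} holds at $\theta_0$ for $r_1=r_2=\sigma=\tau$, and let $\gamma_0$ be the corresponding value of $\gamma$. (For the last sentence of the theorem, start from the given $r_1,r_2,\sigma$ instead.) By continuity, \eqref{H} and $\gamma>\gamma_0/2$ hold for all $\hat\theta$ in a neighborhood of $\theta_0$. Both persist when $r_1,r_2,\sigma$ decrease. By Assumption~\ref{as}, $\hat\theta$ lies in this neighborhood with probability at least $1-\delta$ once $m$ exceeds some $M$. Put $L=\frac12\gamma_0\min\{\beta,1-\beta\}$, and note that $\bP(A)=\beta$.

\paragraph{Temperature scaling only.}
At least one indicator in \eqref{eq:key} equals $1$. Taking $g\equiv1$ gives $\RECE(T)\ge\gamma\min\{\beta,1-\beta\}>L$.

\paragraph{Selection only.}
At $T=1$ both indicators equal $1$, so $\SECE(g)\ge\gamma>L$.

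\paragraph{Selective recalibration.}
We have $\E g_0=\beta$ and $v/T_0=x^\top(\theta^*-w)/\sigma^2$. If $w=0$, then \eqref{eq:bayes} says that $\eta=s(v/T_0)$ on $A$, and the error is zero.

For general $w$, the numbers $v/T_0$ and $x^\top\theta^*/\sigma^2$ are both at least $\alpha a^2/\sigma^2$ on $A_+$, and they differ by at most $2\|w\|\|\theta^*\|/\sigma^2$. Since $s'(t)\le2e^{-2t}$, the right side of \eqref{eq:upper} bounds $|\eta-s(v/T_0)|$ on $A_+$, and by symmetry on $A_-$. Averaging gives \eqref{eq:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:seq}}

Put
\[
a_0=\frac{\theta_0^\top\theta^*}{\|\theta_0\|},\qquad
t_0=2\log\frac{6}{\alpha(1-\beta)},\qquad
\tau_2=2\tau_1=\frac{a_0}{2}\min\Big\{\frac\alpha4,\frac1{\sqrt{2t_0}}\Big\}.
\]
The interval $J=[2t_0,\|\theta^*\|^2/\tau_1^2]$ depends only on $\alpha$, $\beta$ and the angle between $\theta_0$ and $\theta^*$. Define
\[
\mu_0=\tfrac12\min_{K\in J}\{s(7K/8)-s(K/2)\}\in(0,\tfrac14).
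\]
For large $m$, with probability at least $1-\delta$ we have $a>a_0/2$ and $ab<2\mu_0$. Then $\max\{r_1,r_2,\sigma\}<\alpha a/4$ and $2ab<1$. Hence \eqref{H} holds, and
\[
\gamma\ge\min\{s(32)-s(1),\ s(12)-\tfrac12\}>\tfrac1{10}.
\]
The proof of conclusion (ii) used only \eqref{H}, so that conclusion holds here too.

Let $K=\|\theta^*\|^2/\sigma^2$, $\zeta=x^\top\theta^*/\|\theta^*\|^2$ and $\xi=v/(ab)$, reading $a$ for $\theta^*$ in the score model. In either model $K\in J$, and
\[
\xi,\zeta\in(\tfrac78,\tfrac98),\ \ \eta=s(K\zeta)\ \text{ on }A_+;
\qquad
\xi,\zeta\in(\tfrac{3\alpha}4,\tfrac58),\ \ \eta=s(-\alpha K\zeta)\ \text{ on }B_+.
\]
We also use that $\frac12e^{-2t}\le s'(t)\le\min\{\frac12,2e^{-2t}\}$ for $t\ge0$, and that every admissible selector accepts inliers of total mass at least $2\beta-1$.

\paragraph{Selection first.}
By \eqref{eq:signs}, $\eta-s(v)$ has constant sign on each ball. Thus $\SECE(g)=\E[d\mid g=1]$, where $d=|\eta-s(v)|$. The law of $x$ has no atoms, so a minimizer exists: accept a set of mass $\beta$ on which $d$ is smallest. Since $s(v)\le\frac12+\frac v2$ for $v\ge0$, symmetry gives
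\[
d\ge s(7K/8)-\tfrac12-\tfrac9{16}ab\ \text{ on }A,\qquad
d\le s(K/2)-\tfrac12+\tfrac5{16}ab\ \text{ on }B.
\]
The first bound exceeds the second because $ab<2\mu_0$. So $\tilde g$ accepts almost all of $B$. Otherwise, exchanging some rejected outliers for an equal mass of accepted inliers would lower its error. Lemma~\ref{lem} now gives
\[
\ECESR\ge\tfrac1{10}\min\{2\beta-1,\,1-\beta\}.
\]

\paragraph{Recalibration first.}
Write $t=ab/T$, $R(t)=\RECE(T)$ and $\eta_1=\bP(y=1\mid v)$. For $t\ge0$, symmetry and \eqref{eq:signs} give
\[
R(t)=\beta\,\E\big[|\eta_1-s(t\xi)|\;\big|\;A_+\big]+(1-\beta)\,\E\big[s(t\xi)-\eta_1\;\big|\;B_+\big].
\]
This function is Lipschitz, and for almost every $t\ge t_0$,
\begin{align*}
R'(t)&\ge(1-\beta)\,\E[\xi s'(t\xi)\mid B_+]-\beta\,\E[\xi s'(t\xi)\mid A_+]\\
&\ge\tfrac38\alpha(1-\beta)e^{-5t/4}-\tfrac94\beta e^{-7t/4}>0.
\end{align*}
Minimizers over $[-\infty,\infty]$ exist by continuity, and each therefore has $t\le t_0$. On $A_+$ this gives $s(v/\tilde T)\le s(9t_0/8)$, whereas $\eta_g\ge s(7t_0/4)$ for every $g$. By symmetry the same gap occurs on $A_-$, so
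\[
\ECERS\ge(2\beta-1)\big(s(7t_0/4)-s(9t_0/8)\big).
\]
Take $L$ to be half the smaller of the two lower bounds. \qed

\subsection{Proof of Proposition~\ref{prop}}

\paragraph{Part (a).}
Suppose that $\SRECE(g,T)=0$ with $g$ admissible. Since $\beta>1/2$, the selector accepts a positive mass of inliers, so \eqref{eq:key} forces $1/T>1$. Then \eqref{eq:key} forces $\bP(B\mid g=1)=0$, and admissibility gives $g=\ind_A$ almost surely.

Write the points of $A_+$ as $x=\theta^*+t\hat\theta/b+z$ with $z\perp\hat\theta$, so that $v=b(a+t)$. Integrating out $z$ shows that, for $|t|<r_1$, the log-odds of $y=1$ given $v$ are
\[
\frac{2a(a+t)}{\sigma^2}+D(t),\qquad
D(t)=\log\frac{\int_{\|z\|^2\le r_1^2-t^2}e^{-\|z\|^2/(2\sigma^2)}\,dz}{\int_{\|z\|^2\le r_1^2-t^2}e^{-\|z+2w\|^2/(2\sigma^2)}\,dz}.
\]
Zero error means that these log-odds equal $2b(a+t)/T$ almost everywhere. As $D$ is finite and continuous, $D(t)=c(a+t)$ for a constant $c$. But $D$ is even, so $c=0$. This contradicts $D(t)\to2\|w\|^2/\sigma^2>0$ as $t\to r_1$.

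\paragraph{Part (b).}
Here $v=x$, $A_+\subseteq[3.9,4.1]$ and $B_+\subseteq[0.9,1.1]$. With $\kappa=4/\sigma^2$, Bayes' rule gives $\eta=s(\kappa x)$ on $A$ and $\eta=s(-\kappa x/4)$ on $B$. The pair $(\ind_A,1/\kappa)$ has zero error, so it suffices to show that $\tilde g=\ind_A$ or $\tilde T=1/\kappa$.

Suppose that $\kappa\ge1/5$. Since $s(t)>3/4$ for $t\ge0.78$, the pointwise error $|\eta-s(x)|$ is below $1/4$ on $A$ and above $1/4$ on $B$. As $\bP(A)=\beta$, we get $\tilde g=\ind_A$ almost surely.

Suppose that $\kappa<1/5$, and regard $\RECE$ as a function of $t=1/T$. The contributions of $A$ and $B$ both decrease for $t\le-\kappa/4$ and both increase for $t\ge\kappa$. In between we have $|tx|\le0.82$, so $\frac14<s'(tx)\le\frac12$. The derivative there is
\[
(1-\beta)\,\E[xs'(tx)\mid B_+]-\beta\,\E[xs'(tx)\mid A_+]\le\tfrac{1.1}{2}(1-\beta)-\tfrac{3.9}{4}\beta<0.
\]
Hence $t=\kappa$ is the unique minimizer. \qed

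\end{document}
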